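# The Layer Capacity of Multi-layer Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can carry several layers of community structure, each of which obscures the others. The multi-layer stochastic block model describes such a network as the union of independent planted partitions, and existing analyses of it allow at most logarithmically many layers. We ask how many layers one network can hold if all of them are to be recovered. For $n$ nodes and $q$ communities per layer, with $2\le q\le n^{1-c}$, the answer is asymptotically $\sqrt{\kappa qn/(6\log(qn))}$, where $\kappa=\max_{t>0}t^2/(e^t-1)\approx0.648$. Beyond this number, exact recovery is impossible for every choice of edge probabilities. For fixed $q\ge3$ we attain the capacity in polynomial time. The same method weakly recovers all layers down to the Kesten–Stigum threshold of a single layer in random noise, which allows about $0.80\sqrt n$ layers.

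## 1 Introduction

The members of a network can usually be grouped in more than one way. Students form ties by dormitory, by year and by subject, and the observed graph does not record which grouping produced which edge. He et al. (2018) call each grouping a *layer*, and call a community *hidden* when stronger communities cover it. Their algorithm HICODE uncovers one layer by weakening the others.

Bao et al. (2020) and Xin et al. (2021) study this method on the multi-layer stochastic block model. Xin et al. show that a second layer lowers the modularity of the first more than random noise does, and that suitable weakening raises it. They require communities chosen from all the layers to have a common intersection. With $L$ layers of $q$ communities this means $n\ge2q^L$, so $L=O(\log n)$.

This suggests a question: how many layers can one network hold before they can no longer be separated? Dense layers merge into the complete graph, while sparse layers are lost among the edges of the others. Put

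$$L^*=\sqrt{\frac{\kappa\,qn}{6\log(qn)}},\qquad \kappa=\max_{t>0}\frac{t^2}{e^t-1}\approx0.648 .$$

We prove that $L^*$ is the capacity for all $2\le q\le n^{1-c}$. No choice of edge probabilities makes $(1+\epsilon)L^*$ layers exactly recoverable (Theorem 8). On the other hand, $(1-\epsilon)L^*$ equally strong layers are recoverable when the union has edge density about $0.797$ (Theorem 15). For fixed $q\ge3$ and layers of comparable strength, we find the sharp threshold for exact recovery and reach it in polynomial time. We also obtain weak recovery of all layers down to the Kesten–Stigum threshold (Theorem 9).

For fixed $L$ and $q$, the model is a block model with $q^L$ classes, whose exact recovery is treated by Abbe and Sandon (2015). In our range no two nodes share a class. Chin et al. (2025) and Carpentier et al. (2025) allow many communities, but in a single partition. Kapralov et al. (2026) recover the $\log_2n$ overlapping cuts of a subsampled hypercube.

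The closest algorithms we know concern mixed memberships. The tensor method of Anandkumar et al. (2014) needs $n=\tilde\Omega(k^2(\alpha_0+1)^2)$ for $k$ communities and about $\alpha_0$ memberships per node. At our level of overlap this corresponds to $L\lesssim n^{1/4}$. Hopkins and Steurer (2017) reach a Kesten–Stigum-type bound with $n^{o(1)}$ communities. Auddy and Yuan (2023) treat high-dimensional independent component analysis without additive noise. Capacity questions are also classical for associative memories (Willshaw et al., 1969; McEliece et al., 1987), where retrieval starts from a cue close to the stored pattern. We have no such cue.

Several ingredients of our proofs are borrowed. Whitening followed by a third-moment decomposition comes from Anandkumar et al. (2014), and repeated Gaussian contraction from Ma et al. (2016) and Schramm and Steurer (2017). The spectral step adapts the outlier transition of deformed Wigner matrices (Féral and Péché, 2007; Huang, 2018). Finishing by local votes is standard (Abbe et al., 2016).

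Section 2 fixes the model. Section 3 studies a single node and derives the upper bound on the capacity. Section 4 gives the algorithm for fixed $q$, Section 5 treats general $q$, and Section 6 concludes.

## 2 Preliminary

### 2.1 Stochastic Block Model

**Definition 1 (Multi-layer stochastic block model).** Each node $u\in[n]$ receives independent uniform labels $\sigma_1(u),\dots,\sigma_L(u)\in[q]$. Layer $l$ has the communities $B_{l,i}=\sigma_l^{-1}(i)$, and joins each pair inside a community with probability $p_l$, where $0<p_1\le\dots\le p_L$. Background noise joins each pair with probability $p_0\ge0$. All these choices are independent, and only the adjacency matrix $A$ of the union is observed.

Xin et al. (2021) prescribe the community sizes exactly. We use independent labels, and our constants refer to this convention.

Given the labels, edges are independent with some probabilities $P_{uv}$. Put $\phi_l(u,v)=q\mathbf 1[\sigma_l(u)=\sigma_l(v)]-1$ and $a_l=p_l/(q-p_l)$. With $\rho$ denoting the edge density,

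$$1-P_{uv}=(1-\rho)\prod_l\big(1-a_l\phi_l(u,v)\big),\qquad 1-\rho=(1-p_0)\prod_l(1-p_l/q).\tag{1}$$

We write $s=n/q$, $\nu=\rho(1-\rho)$, $\Delta_l=(1-\rho)p_l$ and $t=-\log(1-\rho)$, so that $t\ge\sum_l p_l/q$. The *strength* of layer $l$ is

$$\Gamma_l=\frac{s\Delta_l^2}{4\nu}=\frac{s\,p_l^2}{4(e^t-1)}.$$

**Definition 2 (Recovery).** An estimator, which knows the parameters, achieves *exact recovery* if it outputs the multiset of the $L$ partitions with probability tending to one (w.h.p.). Exact recovery is *impossible* if the success probability of every estimator tends to zero. An estimator achieves *weak recovery* if w.h.p. it outputs $L$ labellings such that, after reordering and renaming, the $l$-th agrees with $\sigma_l$ on $(1/q+\Omega(1))n$ nodes for every $l$.

Throughout, $c,\epsilon\in(0,1)$ and $K>1$ are fixed, and $2\le q\le n^{1-c}$. The letters $C$ and $c'$ denote positive constants. We ignore rounding, and pass to subsequences when distinguishing cases.

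### 2.2 Modularity

Let $\bar A_{uv}=A_{uv}-\rho$ for $u\ne v$, and $\bar A_{uu}=0$. For a set $S$ of nodes, put

$$Q(S)=\tfrac12\mathbf 1_S^{\top}\bar A\mathbf 1_S,\qquad d(u,S)=(\bar A\mathbf 1_S)_u .$$

Thus $Q(S)$ is the unnormalized modularity of $S$, with expected degrees in place of observed ones. Let $\bar Q(S)$ be its expectation given the labels. A *vote* with sets $S_1,\dots,S_q$ gives each node $u$ a label $i$ maximizing $d(u,S_i)$.

### 2.3 Concentration

Besides the Chernoff and Hoeffding bounds, we use the following results.

- **(T1)** A sum of independent centered variables bounded by $b$, with variance $\mathsf v$, exceeds $x$ with probability at most $\exp(-x^2/(2\mathsf v+2bx/3))$. For symmetric matrices the same bound holds for the top eigenvalue, multiplied by the dimension, with $\mathsf v$ the norm of the matrix variance (Tropp, 2012). In the scalar case, if $x^2/\mathsf v\to\infty$ and $bx/\mathsf v\to0$, the probability equals $\exp(-(1+o(1))x^2/2\mathsf v)$ (Kolmogorov; see Stout, 1974).
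- **(T2)** For a martingale with increments bounded by $b$, the probability of exceeding $x$ while the predictable variance is at most $\mathsf v$ obeys the upper bound in (T1). It is also at most $(e\mathsf v/bx)^{x/b}$ (Freedman, 1975).
- **(T3)** An $m\times k$ matrix with independent, centered, isotropic, $O(1)$-subgaussian rows has singular values in $\sqrt m\pm C(\sqrt k+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1).
- **(T4)** Let a symmetric $n\times n$ matrix have independent centered entries of size $o(1/\sqrt{\log n})$, whose variances sum to at most $1+o(1)$ in each row. Then its norm is at most $2+o(1)$ w.h.p. (Latała et al., 2018, Section 4).
- **(T5)** If $f=\sum_I f_I$ is the orthogonal (Hoeffding) decomposition of a function on $[q]^L$, then $\|f\|_j^2\le\sum_I(jq)^{|I|}\|f_I\|_2^2$ for $j\ge2$ (O'Donnell, 2014, Chapter 10).

**Definition 3 (Regular model).** The model is *regular* if $q\log^5n\le L\le n$, $\ p_L\le\frac KL\sum_{l\ge1}p_l$ and $\nu s\ge\log^3n$.

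**Lemma 4.** *In a regular model $p_L=o(\rho)$. Moreover, w.h.p. and uniformly, $P_{uv}=\rho+o(\nu)$, every community has $(1+o(1))s$ nodes, and communities of different layers share $s/q+o(s)$ nodes.*

*Proof.* The claims on sizes are Chernoff bounds. Put $\mu=L/q$. We have $t\le\log n$, $\ t\le\rho(1+t)$ and $p_L\le Kt/\mu$, so $p_L=o(\rho)$. The variable $\log\frac{1-P_{uv}}{1-\rho}$ is a sum of independent terms of size $O(t/\mu)$, with mean and variance $O(t^2/\mu)$. By (T1) it is $O(t\sqrt{\log n/\mu})=o(\rho)$ for all pairs. ∎

## 3 A Single Node against Structured Noise

We first show that a node confuses two communities of layer $l$ with probability about $e^{-\Gamma_l}$, as it would in random noise of the same density. The exponent is the same whether or not the other layers are known.

### 3.1 Strong Layers Have a Margin

**Lemma 5.** *In a regular model, suppose that $\Gamma_l\ge(1+\epsilon)\log(nql)$ for all $l$. There is $\eta_0>0$ such that w.h.p., for all $u$, $l$ and $j\ne\sigma_l(u)$,*
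$$d(u,B_{l,\sigma_l(u)})-d(u,B_{l,j})\ge\eta_0\Delta_ls .$$

*Proof.* Condition only on the labels of $u$. The difference is then a sum of $n-1$ i.i.d. terms bounded by $1$. By (1) and $p_l=o(\rho)$, each has mean $(1-\rho)a_l$ and second moment $(2+o(1))\nu/q$. The total mean is $(1+o(1))\Delta_ls=o(\nu s)$. By (T1), the failure probability is at most $\exp(-((1-\eta_0)^2-o(1))\Gamma_l)$. For small $\eta_0$, the union bound is $nq\sum_l(nql)^{-1-\epsilon/2}=o(1)$. ∎

### 3.2 Weak Layers Cause Errors

**Lemma 6.** *In a regular model, suppose that $\Gamma_J\le(1-\epsilon)\log(nqJ)$ for some $J$. Then exact recovery is impossible, even if the layers $l>J$ are revealed.*

*Proof.* Fix a set $V_0$ of $n/\log^2n$ nodes, and reveal also all labels outside $V_0$. W.h.p. these fix the order of the layers and the names of the communities, so exact recovery determines all labels. Maximum likelihood is optimal for that task. It therefore suffices to find one label $\sigma_l(u)$, with $u\in V_0$ and $l\le J$, whose change increases the likelihood.

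Condition on labels satisfying Lemma 4 and $|B\cap V_0|\le2s/\log^2n$ for all communities $B$. Fix $u$ and $l$. The two values of $P_{uv}$, with and without a common community in layer $l$, differ by $(1+o(1))\Delta_l$. Their log-odds differ by $\beta_v=(1+o(1))\Delta_l/\nu$, and both Kullback–Leibler divergences between them are $(1+o(1))\Delta_l^2/2\nu$. Moving $u$ from its community $B$ to another community $B'$ thus changes the log-likelihood by

$$2\sqrt{\Gamma_l}\,(Z_{B'}-Z_B)-(4+o(1))\Gamma_l,\qquad Z_B=\frac1{2\sqrt{\Gamma_l}}\sum_{v\in B\setminus\{u\}}\beta_v(A_{uv}-P_{uv}).\tag{2}$$

The coefficients in $Z_B$ are $(1+o(1))/\sqrt{\nu s}$. By (T1), w.h.p. the terms with $v\in V_0$ contribute at most $1$ in absolute value to every such sum. Let $Z_B'$ be the rest of the sum, which has variance $1+o(1)$.

Put $z^2=(1-\epsilon/2)\log(nqJ)$ and $\psi=e^{-z^2/2}$. Since $\Gamma_l\le\Gamma_J$, the change (2) is positive on the event $\{Z'_B\le-z,\ Z'_{B'}\ge z\}$. For each $u$ there are $J(q-1)$ such events, and by (T1) each has probability $\psi^2n^{o(1)}$.

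Two events from one layer have joint probability $\psi^3n^{o(1)}$. For two events from different layers, the signed sum of the four variables is at least $4z$. Its variance is $4+o(1)$, since the cross terms cancel by Lemma 4. So their joint probability is at most $\psi^4n^{o(1)}$. By the second moment inequality, some event for $u$ occurs with probability at least

$$n^{-o(1)}\min\{Jq\psi^2,\ J\psi,\ 1\}\ge n^{-1+\epsilon/2-o(1)}.$$

Different nodes of $V_0$ use disjoint sets of edges. Hence w.h.p. some event occurs. ∎

### 3.3 Too Many Layers Cannot Be Recovered

**Lemma 7.** *If $\nu s\le\log^3n$ and $q\log^5n\le J\le\min(L,n)$, then exact recovery is impossible, even if the layers $l>J$ are revealed.*

*Proof.* By Markov's inequality, w.h.p. the graph or its complement has at most $nq\log^{3.5}n$ edges. There are $e^{o(nJ)}$ such graphs. The multiset of unrevealed partitions takes any given value with probability at most $J!\,(q!)^Jq^{-nJ}\le e^{-c'nJ}$. The product of these two bounds tends to zero. ∎

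**Theorem 8.** *If $L\ge(1+\epsilon)L^*$, then exact recovery is impossible for every choice of $p_0,p_1,\dots,p_L$.*

*Proof.* An estimator can sample extra layers, add them to the graph, and delete them from its answer. So we may assume $L=(1+\epsilon)L^*$.

Put $J=\epsilon L^*/2$ and reveal the layers $l>J$. We may lower their probabilities to $p_J$, since the estimator can add the missing edges itself. If now $\nu s\le\log^3n$, Lemma 7 applies. Otherwise the model is regular, and $t\ge(L-J)p_J/q$ gives

$$\Gamma_J\le\frac{qn}{4(L-J)^2}\cdot\frac{t^2}{e^t-1}\le\frac{3\log(qn)}{2(1+\epsilon/2)^2}.$$

Since $\log(nqJ)=(\frac32-o(1))\log(qn)$, Lemma 6 applies. ∎

## 4 Theoretical Analysis on a Fixed Number of Communities

**Theorem 9.** *Fix $q\ge3$. Assume that $q\log^5n\le L\le n$, $\ p_L\le Kp_1$ and $\rho\le1-1/K$.*

*(a) If $\Gamma_1\ge(1+\epsilon)q/4$, a randomized polynomial-time algorithm achieves weak recovery.*

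*(b) If $\Gamma_l\ge(1+\epsilon)\log(nql)$ for all $l$, a randomized polynomial-time algorithm achieves exact recovery.*

*(c) If $\Gamma_l\le(1-\epsilon)\log(nql)$ for some $l$, exact recovery is impossible.*

The condition $\Gamma_1>q/4$ is the Kesten–Stigum condition (Decelle et al., 2011) for layer 1 alone in random noise of the same density. Let $t_*\approx1.594$ attain $\kappa$. The choice

$$p_0=0,\quad p_l=t_*q/L\qquad\text{gives}\qquad\Gamma_l=(1+o(1))\frac{\kappa qn}{4L^2}.\tag{3}$$

So part (a) handles $(1-\epsilon)\sqrt{\kappa n}$ layers, and part (b) handles $(1-\epsilon)L^*$ layers.

The difficulty is that each eigenvector of the graph mixes the layers. We find the joint eigenspace, separate the communities inside it by their skewness, and then vote. The lemmas below assume the hypotheses of (a), which follow from those of (b). Lemmas 10 and 11 also hold for $q=2$.

### 4.1 Linearization and Voting

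Choose $\omega_1,\dots,\omega_q\in\mathbb R^{q-1}$ with $\langle\omega_i,\omega_j\rangle=q\mathbf 1[i=j]-1$. Let $k=(q-1)L$, and let $\omega_{l,i}\in\mathbb R^k$ be $\omega_i$ placed in the $l$-th block. The vectors $x_u=\sum_l\omega_{l,\sigma_l(u)}$ are centered, isotropic and subgaussian. Let $X$ have rows $x_u$, and let $X_S$ consist of the rows in $S$.

Let $\Theta$ be diagonal, with entry $\theta_l=a_l\sqrt{n(1-\rho)/\rho}$ on block $l$. Write $\theta=\theta_1$ and $a=a_L$. The hypotheses give

$$a\le C\nu/L,\qquad 1+\epsilon\le\theta^2\le\theta_l^2\le C\theta^2,\qquad L^2\theta^2\le Cn\nu .\tag{4}$$

Expanding (1), we obtain

$$Y:=\frac{\bar A}{\sqrt{n\nu}}=\frac1nX\Theta X^\top+W+R .$$

Here $W_{uv}=(A_{uv}-P_{uv})/\sqrt{n\nu}$ and $W_{uu}=0$. The diagonal entries of $R$ are $O(\theta L/n)$, and for $u\ne v$

$$R_{uv}=-\frac{1-\rho}{\sqrt{n\nu}}\,\Phi(u,v),\qquad\Phi=\sum_{|I|\ge2}\ \prod_{l\in I}(-a_l\phi_l).$$

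For matrices, $o(\cdot)$ refers to the operator norm.

**Lemma 10.** *The following hold w.h.p.*

1. *$\|X_S\|^2\le C(k+|S|\log(en/|S|))$ for all $S$, and $X_S^\top X_S=|S|(I+o(1))$ for any given $S$ of linear size.*
2. *$\|W\|\le2+o(1)$ and $\|R\|=o(\theta)$.*
3. *For every fixed polynomial $f$, we have $\frac1nX^\top f(W)X=(\int f)\,I+o(1)$, where the integral is against the semicircle law on $[-2,2]$.*

*Proof.* Part 1 is (T3) with a union bound, and the bound on $W$ is (T4). The other two claims are moment computations, given in Appendix A. ∎

**Lemma 11.** *Under the hypothesis of Theorem 9(b), there is $\delta_0>0$ such that w.h.p. the following holds. From any labelling that differs from some $\sigma_l$ on at most $\delta_0n$ nodes, $O(\log n)$ successive votes produce $\sigma_l$.*

*Proof.* Let $E$ and $E'$ be the error sets before and after a vote. Take $S\subseteq E'$ of size $\min(|E'|,\delta_0n)$. Let $h_i$ be the indicator of the current $i$-th class minus $\mathbf 1_{B_{l,i}}$. By Lemma 5, each $u\in S$ has $\sum_i(Yh_i)_u^2\ge\eta_0^2\theta^2/3$. Hence

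$$|S|\,\eta_0^2\theta^2/3\le2|E|\,\|Y_{S,E}\|^2 .$$

Here $\theta\to\infty$, so Lemma 10 gives $\|Y_{S,E}\|\le C\theta\delta_0\log(1/\delta_0)+o(\theta)$. For small $\delta_0$ we get $|S|\le|E|/2$. This forces $S=E'$, so each vote halves the number of errors. ∎

### 4.2 The Joint Eigenspace

**Lemma 12.** *Let the columns of $U$ be the top $k$ orthonormal eigenvectors of $Y$. Replace by zero every row of squared norm above $k\log n/n$. Then w.h.p. all singular values of $U^\top X/\sqrt n$ lie in $[c',2]$.*

*Proof.* Put $\vartheta=\sqrt{1+\epsilon}$ and $\lambda=\vartheta+1/\vartheta>2$. We have $Y\succeq W+\frac\vartheta nXX^\top-o(\theta)I$. By Lemma 10, on the $k$-dimensional range of $f(W)X$, the Rayleigh quotient of $W+\frac\vartheta nXX^\top$ is uniformly

$$\frac{\int xf^2+\vartheta(\int f)^2}{\int f^2}+o(1).$$

For $f(x)=1/(\lambda-x)$ we have $\int f=1/\vartheta$ and $\int xf^2=\lambda\int f^2-\int f$, so the fraction equals $\lambda$. Approximating this $f$ by polynomials gives $\lambda_k(Y)\ge\lambda-o(\theta)$. Weyl's inequality also gives $\lambda_k(Y)\ge\theta-2-o(\theta)$. Every unit vector $h$ in the top eigenspace therefore satisfies

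$$\tfrac1nh^\top X\Theta X^\top h\ge\max\{\lambda-2,\ \theta-4\}-o(\theta)\ge c'\theta .$$

Since $\|\Theta\|\le C\theta$ and $\|X\|=(1+o(1))\sqrt n$, this proves the claim before rows are removed. At most $n/\log n$ rows are removed, which changes $U^\top X/\sqrt n$ by $o(1)$, by Lemma 10. ∎

### 4.3 Separating the Layers

Split the nodes into four sets $V_2,\dots,V_5$ of size $\gamma n$ and the remainder $V_1$. Choose $\gamma$ so small that the graph on $V_1$ satisfies the hypothesis of (a) with $\epsilon/2$. Compute $U$ from that graph, and condition on all labels and edges inside $V_1$. For $u\notin V_1$, the observable vectors

$$z_u=\sqrt n\,U^\top Y_{V_1,u}=Dx_u+r_u+\xi_u$$

are i.i.d. Here $r_u$ comes from $R$, and $\xi_u$ comes from $W$. By Lemma 12, the matrix $D=U^\top X_{V_1}\Theta/\sqrt n$ has singular values in $[c'\theta,C\theta]$. Put $\zeta=\sqrt{\log n/L}$, which tends to zero.

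**Lemma 13.** *W.h.p. over the data on $V_1$, for all unit $g\in\mathbb R^k$ and every fixed $j$,*
$$\|\langle g,r\rangle\|_j\le C_j\theta\zeta,\qquad\|\langle g,\xi\rangle\|_j\le C_j,$$
$$\mathbb Ezz^\top=DD^\top+U^\top U+o(\theta^2),\qquad\big|\mathbb E\langle g,z\rangle^3-\mathbb E\langle g,Dx\rangle^3\big|\le C\theta^3\zeta .$$

*Proof.* Let $h=Ug$. Then $\|h\|\le1$, and $\|h\|_\infty/\sqrt\nu\le C\zeta$ by (4).

Averaging over the labels of $u$ gives $\mathbb E\,\phi_l(u,v)\phi_l(u,v')=\phi_l(v,v')$. So (T5) yields $\|\langle g,r\rangle\|_j^2\le\frac{1-\rho}\rho\,h^\top\Psi h$, where

$$\Psi_{vv'}=\prod_l(1+y_l)-1-\sum_ly_l,\qquad y_l=jq\,a_l^2\phi_l(v,v').$$

We have $|\Psi_{vv'}|\le C[(\sum y_l)^2+\sum y_l^2]$. This is $O(a^4L^2)$ on the diagonal. Off the diagonal it is w.h.p. $O(a^4L\log n)$, by Hoeffding's inequality. Row sums give $\|\Psi\|\le C_ja^4nL\log n$. Since $\frac{1-\rho}\rho\le C\theta^2/(na^2)$ and $a\le C/L$, the first bound follows.

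Given the labels, $\langle g,\xi\rangle$ is a sum of independent centered terms of size at most $C\zeta$. Its variance is $\mathsf v=\sum_vh_v^2P_{uv}(1-P_{uv})/\nu$, which is bounded because $P_{uv}\le p_0+\sum_lp_l\le C\nu$. This gives the second bound, and also $|\mathbb E\langle g,\xi\rangle^3|\le C\zeta$.

By (1), $\operatorname{Var}P_{uv}\le CLa^2\le C\nu^2/L$. Hence $\mathbb E\xi\xi^\top=(1-o(1))U^\top U$, and $\mathsf v$ has standard deviation at most $C/\sqrt L$. The three parts of $z$ are uncorrelated, which gives the covariance.

Finally, let $f=\langle g,Dx+r\rangle$, which is centered. Then

$$\mathbb E\langle g,z\rangle^3=\mathbb Ef^3+3\operatorname{Cov}(f,\mathsf v)+\mathbb E\langle g,\xi\rangle^3 .$$

The last two terms are $O(\theta\zeta)$. By Hölder's inequality, $\mathbb Ef^3=\mathbb E\langle g,Dx\rangle^3+O(\theta^3\zeta)$. ∎

All fixed moments of $\langle g,z\rangle/\theta$, and hence of $\|z\|/(\theta\sqrt k)$, are bounded. We may therefore truncate these quantities at $n^{0.01}$ when applying (T1). The resulting errors are smaller than any power of $1/n$.

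By (T1), the average $\hat\Sigma$ of $z_uz_u^\top$ over $V_2$ is w.h.p. $\mathbb Ezz^\top+o(\theta^2)$. Condition on such data, and put

$$F=(\hat\Sigma-U^\top U)^{-1/2},\qquad y_u=Fz_u,\qquad H=FD,\qquad b_{l,i}=H\omega_{l,i}/\sqrt{q-1}.$$

Then $\|F\|\le C/\theta$, and the square matrix $H$ has singular values $1+o(1)$.

**Lemma 14.** *For each fixed $\eta>0$, one can find w.h.p. in polynomial time vectors $\hat b_{l,i}$ with $\|\hat b_{l,i}-b_{l,i}\|\le\eta$ for all $l$ and $i$, up to reordering the layers and renaming the communities.*

*Proof.* **Generating candidates.** Define the matrices

$$\hat{\mathsf T}(g)=\frac1{|V_3|}\sum_{u\in V_3}\langle g,y_u\rangle y_uy_u^\top,\qquad\mathsf T(g)=\mathbb E\,\langle g,Hx\rangle(Hx)(Hx)^\top .$$

By Lemma 13 and polarization of cubic forms, $\|\mathbb E\hat{\mathsf T}(g)-\mathsf T(g)\|\le C\zeta\|g\|$. For unit $g$, each truncated summand has norm at most $Ckn^{0.03}$, and matrix variance at most $Ck$ by Hölder's inequality. So (T1) bounds the fluctuation by $C\sqrt{k\log n/n}$, which is at most $C\zeta$ by (4). Thus each fixed $g$ satisfies, with probability at least $1-n^{-2}$,

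$$\|\hat{\mathsf T}(g)-\mathsf T(g)\|\le C\zeta\|g\| .\tag{5}$$

The blocks of $x$ are independent and centered, so $H^{-1}\mathsf T(g)H^{-\top}$ is block diagonal. Hence $\|\mathsf T(g)\|\le C\|H^\top g\|_\infty$. For a standard Gaussian $g$, both this bound and $\zeta\|g\|$ are w.h.p. $O(\sqrt{\log n})$. By Fubini's theorem, w.h.p. the symmetric set

$$\mathcal G=\{g:\|\hat{\mathsf T}(g)\|\le C_1\sqrt{\log n}\}$$

has Gaussian measure at least $1/2$. Also, w.h.p. (5) holds at every $b=b_{l,i}$.

Within one block, $\frac1q\sum_j\langle\omega_i,\omega_j\rangle\omega_j\omega_j^\top=\omega_i\omega_i^\top-I$. So up to $o(1)$, the matrix $\hat{\mathsf T}(b)$ has eigenvector $b$ with eigenvalue $\varsigma=(q-2)/\sqrt{q-1}>0$, and all its other eigenvalues are at most zero.

Let $\tau=C_2\sqrt{\log n}$. If $g\in\tau b+\mathcal G$, then $\|\hat{\mathsf T}(g)/\tau-\hat{\mathsf T}(b)\|\le C_1/C_2$. The top eigenvector of $\hat{\mathsf T}(g)$ is then within $O(C_1/C_2)+o(1)$ of $\pm b$. By the symmetry of $\mathcal G$, the set $\tau b+\mathcal G$ has Gaussian measure at least $\frac12e^{-\tau^2\|b\|^2/2}\ge\frac12n^{-C_2^2}$.

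Draw $n^{C_2^2+1}$ Gaussian vectors, and list both signs of each top eigenvector. W.h.p. every $b_{l,i}$ is approximated on the list.

**Testing candidates.** For a unit vector $g$ with blocks $g_l$,

$$\mathbb E\langle g,x\rangle^3=\sum_l\frac1q\sum_i\langle g_l,\omega_i\rangle^3\le\varsigma\sum_l\|g_l\|^3\le\varsigma\max_l\|g_l\| .$$

Indeed, by Lagrange multipliers, a function on $[q]$ with mean $0$, variance $1$ and maximal third moment takes two values. If it takes the larger one $j$ times, its third moment is $(q-2j)/\sqrt{j(q-j)}$. This is largest only at $j=1$.

By compactness within one block, there is $\eta'>0$, depending only on $\eta$ and $q$, with the following property. If $\mathbb E\langle g,x\rangle^3\ge\varsigma-2\eta'$, then $g$ is within $\eta/2$ of some $\omega_{l,i}/\sqrt{q-1}$.

Keep a candidate $g$ if the average of $\langle g,y_u\rangle^3$ over $V_4$ is at least $\varsigma-\eta'$. By Lemma 13 and Markov's inequality for a high fixed moment, all these averages equal $\mathbb E\langle H^\top g,x\rangle^3+o(1)$ simultaneously. So every survivor is within $\eta$ of some $b_{l,i}$. For large $C_2$, every $b_{l,i}$ has a survivor.

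Up to $O(\eta)$, two survivors have inner product $1$ if they represent the same community, $-1/(q-1)$ if they represent different communities of one layer, and $0$ otherwise. We may assume $\eta$ small, so these values remove duplicates and sort the survivors into layers. ∎

*Proof of Theorem 9.* Part (c) follows from Lemma 6 if $\nu s\ge\log^3n$, and otherwise from Lemma 7 with $J=L$.

For (a) and (b), fix $l$ and give each $u\in V_5$ the scores

$$f_i=\langle\hat b_{l,i},y_u\rangle=\frac{q\mathbf 1[\sigma_l(u)=i]-1}{\sqrt{q-1}}+f_i'+f_i''.$$

Here $f_i''=\langle\hat b_{l,i},F\xi_u\rangle$ is centered given the labels, and $\|f_i''\|_2\le C/\theta$. By Lemmas 13 and 14, the remaining error satisfies $\|f_i'\|_2\le\eta+o(1)$. The constants below do not depend on $\eta$.

(a) Let $\psi_i$ be $f_i/\Lambda$ clipped to $[-\frac12,\frac12]$, and let $\bar\psi$ be the average of the $\psi_i$. Output label $i$ with probability $(1+\psi_i-\bar\psi)/q$. Since $\mathbb Ef_i^2\le C$, the label is correct with probability at least

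$$\frac1q+\frac{\sqrt{q-1}-C\eta-C/\Lambda-o(1)}{q\Lambda}.$$

This exceeds $1/q$ by a constant for small $\eta$ and a large constant $\Lambda$. Label the nodes outside $V_5$ at random. Hoeffding's inequality and a union bound over $l$ finish the proof.

(b) Now $\theta\to\infty$. Give each $u\in V_5$ the label with the largest score. By the Chebyshev and Hoeffding inequalities, w.h.p. the resulting classes $\hat B_i\subseteq V_5$ contain at most $C\eta^2n$ errors, in every layer.

On $V_5$ we have $\mathbf 1_{B_{l,i}}=(\mathbf 1+X\omega_{l,i})/q$. Lemma 10 and $\|Y\|\le C\theta$ therefore give

$$\big\|Y\mathbf 1_{\hat B_i}-\gamma\theta_l\mathbf 1_{B_{l,i}}-h\big\|\le(C\eta+o(1))\,\theta\sqrt n,$$

where the vector $h$ does not depend on $i$. A vote with these classes labels all of $[n]$ with at most $C\eta^2n$ errors. For small $\eta$, Lemma 11 completes the proof. ∎

## 5 Theoretical Analysis on a General Number of Communities

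**Theorem 15.** *Let $2\le q\le n^{1-c}$ and $L\le(1-\epsilon)L^*$. With $p_0=0$ and $p_l=t_*q/((1-\epsilon)L^*)$ for all $l\ge1$, exact recovery is possible.*

By adding simulated layers, we may assume $L=(1-\epsilon)L^*$. The model is then regular, and we drop the subscripts of $p$, $\Delta$ and $\Gamma$. By (3),

$$\Gamma\ge(1+\epsilon)\log(nqL)\ge3(1+\epsilon)\log q,\qquad\Delta\asymp p\asymp\sqrt{\log n/s}.\tag{6}$$

Theorem 9 covers fixed $q\ge3$. It remains to treat $q=2$ and $q\to\infty$. In both cases we search exhaustively for sets of high modularity.

### 5.1 Two Communities

Let $q=2$, so that the layers are the columns $X_l\in\{\pm1\}^n$ of $X$. Fix a small $\eta$, and list all $h\in\{\pm1\}^n$ with $h^\top Yh\ge(1-\eta)\theta n$. By Lemma 10, the list contains every $X_l$. By the same lemma, each listed $h$ satisfies $\langle h,Xg\rangle\ge(1-\eta)n$ for some unit vector $g$.

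Symmetrization and contraction show that w.h.p. $\frac1n\sum_u|\langle g,x_u\rangle|=\mathbb E|\langle g,x\rangle|+o(1)$ uniformly in $g$, because $k=o(n)$. So $f=\langle g,x\rangle$ has $\mathbb E|f|\ge1-2\eta$, and hence $\mathbb E(|f|-1)^2\le4\eta$. As in Friedgut et al. (2002), we examine $f^2$. The Cauchy–Schwarz and Khintchine inequalities give

$$2\Big(1-\sum_lg_l^4\Big)=\mathbb E(f^2-1)^2\le C\sqrt\eta .$$

Thus $g$ is close to a signed coordinate vector, and $|\langle h,X_l\rangle|\ge(1-C\eta^{1/4})n$ for some $l$. By Lemma 11, voting from the listed vectors produces exactly the $L$ layers.

### 5.2 Many Layers Create No False Community

From now on $q\to\infty$. The number $qL$ of communities may far exceed $n$, so the spectral description of Section 4 is unavailable. We show instead that only communities with a large overlap affect $\bar Q(S)$. The constants $C$ and $c'$ do not depend on the small parameters $\delta,\eta,\gamma$ below.

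For $u\ne w$, put

$$\pi_l(u,w)=(1-p/q)^{L-l}\prod_{l'<l}\big(1-p\mathbf 1[\sigma_{l'}(u)=\sigma_{l'}(w)]\big).$$

For a community $B$, put $\chi_u(B)=\mathbf 1[u\in B]-1/q$. Given a set $T$ and a node $w\notin T$, let $g_B=p\sum_{u\in T\cap B}\pi_l(u,w)$, where $l$ is the layer of $B$. Telescoping (1) over the layers gives $\sum_{u\in T}(P_{uw}-\rho)=\sum_Bg_B\chi_w(B)$. For $\delta>0$ we split this as

$$\sum_{u\in T}(P_{uw}-\rho)=M(T,w)+\sum_B(g_B-\delta ps)_+\chi_w(B),\qquad M(T,w)=\sum_B\min(g_B,\delta ps)\,\chi_w(B).\tag{7}$$

Given the labels of $T$, reveal the labels of $w$ layer by layer. Then $M(T,w)$ is the final value of a martingale with increments at most $p\min(|T|,\delta s)$.

We need two facts to bound its variance. First, $\|\chi_u\|^2\le L$ and $\mathbb E\chi_u\chi_u^\top\preceq I/q$. By (T1), w.h.p.

$$\sum_B\Big(\sum_uh_u\chi_u(B)\Big)^2\le N\|h\|^2\quad\text{for all }h,\qquad N=C(s+L\log n).\tag{8}$$

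Second, $\pi_l(u,w)$ is a martingale in $l$, with increments $O(p)$ and conditional variances $O(p^2/q)$. By (T2), whatever the labels of the other nodes, the labels of $w$ satisfy the following with probability at least $1-n^{-9}$, for all $u\ne w$:

$$|\pi_l-(1-\rho)|\le C\sqrt{p\log n}\ \text{ for all }l,\qquad|\pi_l-\pi_{l'}|\le C\sqrt p\ \text{ if }|l-l'|\le L/\log n.\tag{9}$$

**Lemma 16.** *Let $|T|\le2s$. Suppose that (8) holds for vectors supported on $T$, and that (9) holds for $w$. Then $g_B=(1+o(1))\Delta|T\cap B|$, and $M(T,w)$ has predictable variance at most $Cp^2s|T|q^{-c/3}$.*

*Proof.* The first claim is immediate from (9). Truncation does not increase variance, so the predictable variance is at most

$$\frac{p^2}q\sum_B\Big(\sum_{u\in T}\pi_l(u,w)\chi_u(B)\Big)^2 .$$

Cut the layers into $\log n$ consecutive runs of equal length. Write $\pi_l$ as the sum of three parts: the constant $1-\rho$, the deviation at the start of the run, and the change within the run. We bound the sum over $B$ for each part.

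By (8), the first part gives at most $N|T|$. Applying (8) to each run, the second gives at most $Cp\log^2n\cdot N|T|\le N|T|$. By (9) and (8), the third gives at most

$$Cp\sum_B\big(|T\cap B|+|T|/q\big)^2\le Cp\big(N|T|+L|T|^2/q\big)\le CN|T|,$$

because $pL/q=t_*$. Finally $L/q\le\sqrt s$, so $N/q\le Cs(1/q+\log n/\sqrt s)\le Csq^{-c/3}$. ∎

**Lemma 17.** *Fix $\eta\in(0,1)$ and $0<\delta\le c\eta/24$. W.h.p. every $S$ with $|S|\le2s$ satisfies*
$$\Big|\bar Q(S)-\Delta\sum_{B:\,|S\cap B|>\delta s}\binom{|S\cap B|}2\Big|\le\eta\,ps|S| .$$

*Proof.* Order $S$, and sum (7) over $w\in S$, with $T$ the set of nodes before $w$. The terms $M(T,w)$ form one martingale.

Apply (T2) and Lemma 16 with $x=\eta ps|S|/2$, $\ b=p\min(|S|,\delta s)$ and $\mathsf v=Cp^2s|S|^2q^{-c/3}$. Put $r=\max(|S|,\delta s)$. Then $e\mathsf v/bx\le q^{-c/4}$ and $x/b=\eta r/2\delta$. So the probability that (8) and (9) hold while the martingale exceeds $x$ in absolute value is at most $2q^{-3r}$. There are at most $(eq/\delta)^r\le q^{2r}$ sets of this size, so w.h.p. this happens for no $S$.

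Call $B$ *large* if $|S\cap B|>\delta s$. Only large communities contribute to the last sum in the decomposition (7). Distinct communities share $o(s)$ nodes, so at most $3/\delta$ are large, and

$$\sum_{B\text{ large}}|S\cap B|\le(1+o(1))|S|.\tag{10}$$

For large $B$, replace $(g_B-\delta ps)_+\chi_w(B)$ by $\Delta|T\cap B|\mathbf 1[w\in B]$. By (10) and Lemma 16, the total change is at most $(\delta+o(1))ps|S|$. Summing the new terms over $w$ gives the binomial coefficients in the statement. ∎

**Lemma 18.** *(a) For every $\eta>0$ there is $\delta>0$ such that w.h.p. $|Q(S)|\le\eta ps|S|$ whenever $|S|\le\delta s$.*

*(b) Let $s/(1+\epsilon)\le m\le s$. W.h.p., uniformly over sets $S$ of size $m$, and with $\alpha=\max_B|S\cap B|/m$,*
$$\frac{Q(S)}{\Delta m^2/2}\le1-\frac{1-\alpha}6+o(1).$$
*If $\alpha=1$, the left side is $1+o(1)$.*

*Proof.* By Hoeffding's inequality and a union bound, w.h.p. $|Q(S)-\bar Q(S)|\le C|S|^{3/2}\sqrt{\log n}$ for all $S$. For $|S|\le\delta s$ this is at most $C\sqrt\delta\,ps|S|$, by (6). Lemma 17 now gives (a).

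For (b), use Lemma 17 with $\eta$ arbitrarily small, together with (10). They give $\bar Q(S)\le(\alpha+o(1))\Delta m^2/2$, with asymptotic equality if $\alpha=1$. It remains to bound $Q(S)-\bar Q(S)$.

Let $B$ attain $\alpha$. There are $e^{O(s)}$ subsets of communities. So by Hoeffding's inequality, the pairs inside $S\cap B$ contribute $O(s^{3/2})=o(ps^2)$ in absolute value.

There are at most $(1-\alpha^2)m^2/2$ other pairs, each of variance $(1+o(1))\nu$. For a given $\alpha$, there are at most $\exp((1-\alpha)m\log q+Cs)$ choices of $(B,S)$. By (T1), these pairs contribute at most

$$\sqrt{\nu(1-\alpha^2)(1-\alpha)m^3\log q}+o(ps^2)=\frac{\Delta m^2}2\Big[(1-\alpha)\sqrt{\frac{(1+\alpha)\log q}{\Gamma m/s}}+o(1)\Big].$$

By (6), $\Gamma m/s\ge3\log q$. So the last square root is at most $\sqrt{2/3}<5/6$, which proves (b). ∎

### 5.3 From Communities to Layers

*Proof of Theorem 15 for $q\to\infty$.* Fix a small $\gamma>0$. Split the nodes into $V_1$ and $V_2$, with $|V_2|=\gamma n$. Put $m=(1-\gamma-1/\log n)s$. W.h.p. every community has between $m$ and $(1+o(1))m$ nodes in $V_1$.

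**Finding the communities.** List all $S\subseteq V_1$ of size $m$ with $Q(S)\ge(1-\gamma/7)\Delta m^2/2$. By Lemma 18(b), each community contains a listed set, and each listed set has all but $\gamma m$ of its nodes in one community. Two listed sets belong to the same community exactly when they share more than $m/2$ nodes. Keep one set $\hat B$ for each community $B$.

**Grouping them.** Condition on data in $V_1$ for which the first step succeeds, and for which Lemma 4 and (8) hold on $V_1$. The nodes of $V_2$, with their edges to $V_1$, are then i.i.d. Say that $\hat B$ *claims* $w\in V_2$ if $d(w,\hat B)\ge\Delta m/2$.

Apply (7) with $T=\hat B$ and $\delta=2\gamma$. Only $B$ contributes to the sum beside $M$, and that sum equals $\Delta m\mathbf 1[w\in B]+O(\gamma ps)$. Apply Lemma 16 and (T2) to $M$ with $x=\Delta m/40$, so that $x/b\ge c'/\gamma$. For small $\gamma$ we obtain, with probability at least $1-q^{-3}$ over the labels of $w$,

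$$\Big|\sum_{u\in\hat B}(P_{uw}-\rho)-\Delta m\mathbf 1[w\in B]\Big|\le\frac{\Delta m}{20}\qquad\text{and}\qquad P_{uw}=\rho+o(1)\ \text{ for all }u .$$

Given such labels, (T1) shows that the claim of $\hat B$ disagrees with membership in $B$ with probability at most $\exp(-0.4\,\Gamma m/s)\le q^{-1.2}$.

Consider a family of $q$ communities, with $q_l$ of them from layer $l$, and put $j=q-\max_lq_l$. If $j=0$, the family is a layer. It leaves $w$ unclaimed with probability at most $q^{-2}+q^{-1.2}=o(1/q)$.

If $j\ge1$, then $w$ lies in no member of the family with probability $\prod_l(1-q_l/q)\ge j/4q$. Here we used $1-x\ge4^{-x}$ on $[0,\frac12]$ for all factors but the smallest. So $w$ is unclaimed with probability at least $(j/4q-q^{-2})(1-q^{-0.2})\ge j/5q$.

There are $L$ families with $j=0$, and at most $n^{4j}$ for each $j\ge1$. Since $s\ge n^c$, Chernoff bounds show that w.h.p. the layers are exactly the families leaving fewer than $\gamma s/10$ nodes of $V_2$ unclaimed.

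**Correcting the errors.** Consider a layer $B_1,\dots,B_q$ with estimates $\hat B_1,\dots,\hat B_q$. Maximize $\sum_iQ(S_i)$ over partitions $(S_1,\dots,S_q)$ of $[n]$ with $|S_i\triangle\hat B_i|\le4\gamma s$ for all $i$. The true layer is one such partition.

Suppose another one moves $r\ge1$ nodes, and put $h_i=\mathbf 1_{S_i}-\mathbf 1_{B_i}$. Then

$$\sum_iQ(S_i)-\sum_iQ(B_i)=\sum_ih_i^\top\bar A\mathbf 1_{B_i}+\tfrac12\sum_ih_i^\top\bar Ah_i .$$

By Lemma 5, the first sum on the right is at most $-\eta_0\Delta sr$. For the second, we have

$$\tfrac12h_i^\top\bar Ah_i=2Q(S_i\setminus B_i)+2Q(B_i\setminus S_i)-Q(S_i\triangle B_i),$$

and these sets have at most $8\gamma s$ nodes. Fix $\eta$ with $6\eta p<\eta_0\Delta$, and take $\gamma$ so small that Lemma 18(a) applies to them. The second sum is then at most $6\eta psr<\eta_0\Delta sr$. Hence the true layer is the unique maximizer. ∎

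## 6 Conclusion

A network on $n$ nodes can hold asymptotically $\sqrt{\kappa qn/(6\log(qn))}$ exactly recoverable layers of $q$ communities, and no more. For fixed $q\ge3$, this capacity is reached in polynomial time, although no layer dominates the others. In that setting the layers are also weakly recoverable whenever each satisfies the Kesten–Stigum condition for random noise of the same density.

Several questions remain. Our estimators for $q=2$ and $q\to\infty$ use exhaustive search, and the exponent of the running time in Theorem 9 depends on $q$, $K$ and $\epsilon$. We prove no hardness result for weak recovery beyond $\sqrt{\kappa n}$ layers. It is also open how many layers HICODE itself can uncover.

## Appendix A.

*Proof of the bound on $R$ in Lemma 10.* Regard $\Phi$ as a matrix with zero diagonal, and expand $\mathbb E\operatorname{tr}\Phi^4$ over closed walks. By orthogonality, a walk on four distinct nodes contributes

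$$\sum_{|I|\ge2}\prod_{l\in I}(q-1)a_l^4\le CL^2a^8 .$$

Each of the other $O(n^3)$ walks contributes at most $\mathbb E\Phi(u,v)^4$, which is at most $CL^4a^8$ by (T5). Since $(1-\rho)/\sqrt{n\nu}\le C\theta/(na)$, the off-diagonal part $R'$ of $R$ satisfies

$$\mathbb E\|R'\|^4\le C\theta^4(a^4L^2+a^4L^4/n)=o(\theta^4).$$

The diagonal part has norm $O(\theta L/n)=o(\theta)$. ∎

*Proof of part 3 of Lemma 10.* It suffices to treat $f(x)=x^j$ with $j\ge1$. Put $\Pi=XX^\top/n$, whose entries are at most $k/n$ in absolute value. Condition on labels satisfying Lemma 4, $\ X^\top X=n(I+o(1))$, and $|\Pi_{uv}|\le C\sqrt{L\log n}/n$ for $u\ne v$. Then $|W_{uv}|=o(1)$ and $\mathbb EW_{uv}^2=(1+o(1))/n$.

We first compute $\mathbb EW^j$. Only walks that use every edge at least twice contribute. On the diagonal, doubly traversed trees give $\int x^j+o(1)$. All other closed walks have a cycle or an edge used at least three times, and give $o(1)$.

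A contributing walk between distinct nodes uses some edge at least three times. If it has $r$ distinct edges, it has at most $r-1$ free nodes, so such walks give $o(1/n)$ to each entry. Row sums now show that $\mathbb EW^j=(\int x^j)I+o(1)$.

Let $Z=W^j-\mathbb EW^j$, so that $\|X^\top ZX/n\|^4\le\operatorname{tr}(Z\Pi)^4$. Expand the expected trace over four walks, linked cyclically by four entries of $\Pi$. A term vanishes unless every edge is used at least twice and every walk shares an edge with another walk. The union of the walks therefore has one or two components. If it has $r$ distinct edges, the expectation of the product of the centered walk weights is $O(n^{-r})$.

With one component there are $O(n^{r+1})$ choices of walks, and the total is $O(n(k/n)^4)$. With two components there are $O(n^{r+2})$ choices. At least two entries of $\Pi$ then join different components, so they are off-diagonal, and the total is

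$$O\big(n^2\,(k/n)^2\,L\log n/n^2\big)=O(L^3\log n/n^2).$$

Both totals tend to zero because $L=O(\sqrt n)$. Markov's inequality finishes the proof. ∎
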